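\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\R}{\mathcal R}
\newcommand{\mim}[1]{\mathrm{NIM}^{\leq}_{#1}}
\newcommand{\FPNP}{\mathrm{FP}^{\mathrm{NP}}}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}
\DeclareMathOperator{\mex}{mex}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\lex}{lex}

\title{Remoteness Functions of Moore's and Wythoff's Games:\\
a Sharp Threshold and an Algorithm for Binary Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smith's remoteness function $\R$ gives the length of an impartial game when
the winner hurries and the loser delays.
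Boros, Gurvich, Makino, and Vyalyi studied it for Moore's NIM, where a move
reduces at most $k$ of $n$ piles. They proved that computing $\R$ is NP-hard
in general and polynomial if $k$ or $n-k$ is fixed.
We find the threshold in $n$. For $n\le 2k+1$ the function is computed by one
pass over the binary digits of the piles. For $n=2k+2$, with $k$ in the input,
it is already $\FPNP$-complete. For all $n$ and $k$ we give a formula for the
odd values of $\R$, as a minimum over $k$-sets of piles, and an efficient
polynomial time approximation scheme.
\newline
For the generalized Wythoff game WYT$(a,b)$, the same authors computed
$\R(x,y)$ in time polynomial in $a$, $b$, and $\log(xy)$. We compute it in
time polynomial in $\log(a+b+x+y)$.
\end{abstract}

\section{Introduction}\label{s1}

\subsection{Impartial Games and Smith's Function}
We consider impartial games with finite plays under the normal convention: a
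player who cannot move loses. As usual, a position is a P-position if the
player to move loses, and an N-position otherwise; see \cite{BCG} for
background.

The \emph{remoteness function} $\R$ of Smith \cite{Smi66} is zero at the
terminal positions. At the other positions it is defined by
\[
\R(x)=
\begin{cases}
1+\min\{\R(y)\mid x\to y,\ y \text{ is a P-position}\}
   &\text{if $x$ is an N-position},\\
1+\max\{\R(y)\mid x\to y\} &\text{if $x$ is a P-position},
\end{cases}
\]
where $x\to y$ denotes a move. Its even values mark the P-positions. A move is
\emph{optimal} if it lowers $\R$ by one. If several games are played together
and every turn consists of a move in each of them, then the remoteness of this
conjunctive compound is the least remoteness of a component \cite{Smi66}. So
an algorithm for $\R$ solves such compounds too.

All input numbers are written in binary, and $[n]=\{1,\dots,n\}$. The classes
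$\PNP$ and $\FPNP$ consist of the decision problems and the functions,
respectively, that can be computed in polynomial time with an NP oracle.

\subsection{Main Results}
We strengthen two theorems of Boros, Gurvich, Makino, and Vyalyi
\cite{BGMV24}.

Section \ref{s2} is about Moore's game $\mim{n,k}$. According to
\cite{BGMV24}, the remoteness of an N-position is NP-hard to compute, but can
be found in polynomial time when $k$ or $n-k$ is fixed. We express it as a
minimum over all $k$-sets of piles (Theorem \ref{t-formula}) and deduce the
following.
\begin{itemize}
\item The function $\R$ is computable in polynomial time whenever $n\le 2k+1$
(Theorem \ref{t-easy}). For arbitrary $n$ and $k$, time $4^{n-k}$ times a
polynomial suffices (Corollary \ref{c-fpt}).
\item For the games with $n=2k+2$, computing $\R$ is $\FPNP$-complete, and
deciding whether $\R\equiv3\pmod 4$ is $\PNP$-complete. Moreover, let $k$ be a
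nondecreasing, unbounded, efficiently computable function of $n$ with
$n\ge 2k+2$. However slowly it grows, there is no polynomial algorithm unless
$\mathrm{FPT}=\mathrm{W}[2]$ (Theorem \ref{t-hard}).
\item For all $n$ and $k$, a winning move whose resulting play is at most
$1+\varepsilon$ times longer than the optimal one can be found in time
$2^{O(\log^2(2/\varepsilon))}$ times a polynomial (Theorem \ref{t-approx}).
\end{itemize}

Section \ref{s3} is about the game WYT$(a,b)$. The time bound of \cite{BGMV24}
is polynomial in the values of $a$ and $b$, and thus exponential in their
lengths. We give an algorithm that is polynomial in the length of the whole
input $(a,b,x,y)$ (Theorem \ref{t-wyt}). As far as we know, such a bound is
new even for deciding who wins.

\section{Moore's NIM}\label{s2}
Let $1\le k\le n$. In the game $\mim{n,k}$ of Moore \cite{Moo10}, a position
is a vector $x\in\ZZ_+^n$ of pile sizes, and a move decreases at least one and
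at most $k$ coordinates. Put $S(x)=\sum_i x_i$ and write
$x_i=\sum_{j=0}^{L-1}2^jx_{ij}$ with $x_{ij}\in\{0,1\}$. We identify
\emph{column} $j$ of $x$ with the set $C_j=\{i\in[n]\mid x_{ij}=1\}$, and
define integers $q_j$ and $a_j$ by
\[
|C_j|=(k+1)q_j+a_j,\qquad 0\le a_j\le k .
\]
The P-positions and their remoteness are known.

\begin{theorem}[Moore \cite{Moo10}; Boros et al.\ \cite{BGMV24}]\label{t-known}
A position $x$ of $\mim{n,k}$ is a \textup{P}-position if and only if all
$a_j$ are zero \cite{Moo10}. In this case $\R(x)=2S(x)/(k+1)$ \cite{BGMV24}.
\end{theorem}

For a set $K\subseteq[n]$ of size $k$, briefly a \emph{$k$-set}, let
\[
\Phi(K)=\sum_{j=0}^{L-1}2^j\left\lceil\frac{|C_j\setminus K|}{k+1}\right\rceil .
\]
Say that $K$ \emph{covers} column $j$ if $|C_j\cap K|\ge a_j$. The $j$-th
ceiling equals $q_j$ if $K$ covers column $j$, and $q_j+1$ otherwise. Hence
\begin{equation}\label{e-cover}
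\Phi(K)=\sum_j2^jq_j+\Delta(K),\qquad\text{where}\quad
\Delta(K)=\sum_{j\text{ not covered by }K}2^j .
\end{equation}

It was observed in \cite{BGMV24}, in different notation, that a winning move
within $K$ leaves exactly $(k+1)\Phi(K)$ stones. But a $k$-set need not admit
any winning move. The next lemma shows that this restriction can be ignored
when we minimize $\Phi$. Its proof is Moore's digit by digit construction of a
winning move, with priority given to the piles of $K$.

\begin{lemma}\label{l-repair}
Given an \textup{N}-position $x$ and an arbitrary $k$-set $K$, one can find in
polynomial time a move from $x$ to a \textup{P}-position $y$ with
$S(y)\le(k+1)\Phi(K)$.
\end{lemma}

\begin{proof}
We fix the digits of $y$ for $j=L-1,\dots,0$. We maintain a set $A$, initially
empty, of the piles $i$ for which the digits fixed so far already ensure
$y_i<x_i$. For all other piles these digits agree with those of $x$. Let $A_j$
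be the set $A$ at the moment when we reach column $j$, and let
$r\in\{0,\dots,k\}$ be the residue of $|C_j\setminus A_j|$ modulo $k+1$.
\begin{itemize}
\item If $r+|A_j|>k$, give digit $1$ to $k+1-r$ piles of $A_j$ and digit $0$
to the rest of $A_j$.
\item If $r+|A_j|\le k$, choose $r$ piles in $C_j\setminus A_j$, as many of
them as possible from $K$. Add them to $A$, and give digit $0$ to all piles of
$A$.
\end{itemize}
The remaining piles keep their digits. We have $|A|\le k$ throughout, and in
both cases column $j$ of $y$ has $(k+1)p_j$ ones, where
\[
p_j=\left\lfloor\frac{|C_j\cup A_j|}{k+1}\right\rfloor .
\]
So $y$ is a P-position. In particular $y\neq x$, and $x\to y$ is a move.

Let us compare $p_j$ with
\[
\varphi_j=\left\lceil\frac{|C_j\setminus K|}{k+1}\right\rceil
=\left\lfloor\frac{|C_j\cup K|}{k+1}\right\rfloor .
\]
Both numbers lie in $\{q_j,q_j+1\}$, and $p_j\le\varphi_j$ if
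$A_j\subseteq K$. This proves the lemma if $A$ stays inside $K$. Otherwise,
let $d$ be the column at which a pile outside $K$ is added for the first time.
Then $A_d\subseteq K$, and fewer than $r$ piles of $C_d\setminus A_d$ belong
to $K$. Therefore
\[
|C_d\setminus K|>|C_d\setminus A_d|-r=(k+1)p_d ,
\]
so $\varphi_d\ge p_d+1$. It follows that
$\sum_j2^j(\varphi_j-p_j)\ge2^d-\sum_{j<d}2^j>0$.
\end{proof}

\begin{theorem}\label{t-formula}
For every \textup{N}-position $x$ of $\mim{n,k}$,
\[
\R(x)=1+2\min_{|K|=k}\Phi(K).
\]
An optimal move can be obtained from any minimizer in polynomial time.
\end{theorem}

\begin{proof}
By Theorem \ref{t-known}, $\R(x)$ is the minimum of $1+2S(y)/(k+1)$ over the
moves $x\to y$ to P-positions. Take such a move and a $k$-set $K$ containing
all piles that it changes. The number of ones in column $j$ of $y$ is a
multiple of $k+1$ and is at least $|C_j\setminus K|$. Hence
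$S(y)\ge(k+1)\Phi(K)$, which gives the lower bound on $\R(x)$.
Lemma \ref{l-repair} gives the upper bound and the move.
\end{proof}

The minimum is easy to find if at most $k+1$ piles lie outside $K$. Denote by
$\bigvee$ the bitwise OR of integers; the OR of an empty family is $0$.

\begin{theorem}\label{t-easy}
If $n\le2k+1$, then every \textup{N}-position $x$ of $\mim{n,k}$ satisfies
\[
\R(x)=1+2\min_{T\subseteq[n],\ |T|=n-k}\ \bigvee_{i\in T}x_i .
\]
This value and a minimizer can be found by $O(nL)$ operations on bits and
counters.
\end{theorem}

\begin{proof}
Put $T=[n]\setminus K$. Since $|T|\le k+1$, the number
$\lceil|C_j\cap T|/(k+1)\rceil$ is $1$ if $T$ meets $C_j$, and $0$ otherwise.
Thus $\Phi(K)=\bigvee_{i\in T}x_i$, and Theorem \ref{t-formula} yields the
formula.

To evaluate it, start with $W=[n]$ and process $j=L-1,\dots,0$. If
$|W\setminus C_j|\ge n-k$, output digit $0$ and replace $W$ by
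$W\setminus C_j$. Otherwise output digit $1$; in this case every
$(n-k)$-subset of $W$ meets $C_j$. By induction, the output digits are the
leading digits of the minimum, and the sets $T$ whose OR begins with these
digits are exactly the $(n-k)$-subsets of $W$.
\end{proof}

\begin{corollary}\label{c-fpt}
For all $n$ and $k$, the remoteness function of $\mim{n,k}$ can be computed in
time $4^{n-k}$ times a polynomial in the input size.
\end{corollary}

\begin{proof}
By Theorems \ref{t-known} and \ref{t-easy}, we only need to treat N-positions
with $n\ge2k+2$. Then $n<2(n-k)$, so there are fewer than $4^{n-k}$ sets to
try in Theorem \ref{t-formula}.
\end{proof}

We now turn to hardness. The reduction from Vertex Cover in \cite{BGMV24} uses
$n=|V|+k|E|$ piles for a graph $(V,E)$, and it asks only whether all columns
can be covered. The construction below needs just $2k+2$ piles, and it also
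exploits the order of the columns.

Let $E_0,\dots,E_{m-1}$, $m\ge1$, be nonempty subsets of a finite set $U$, and
let $1\le h\le|U|$. Define
\[
\miss(H)=\sum_{0\le j<m,\ H\cap E_j=\emptyset}2^j,\qquad
\mu=\min\{\miss(H)\mid H\subseteq U,\ |H|\le h\}.
\]
Deciding whether $\mu=0$ is the problem Hitting Set. It is NP-complete, and it
is W[2]-complete with parameter $h$ \cite{DF99}.

\begin{lemma}\label{l-gadget}
For any $k\ge|U|$ and $n\ge2k+2$ one can construct, in time polynomial in $n$
and $m$, an \textup{N}-position $x$ of $\mim{n,k}$ such that
\[
\R(x)=2^{L+1}-1+2\mu,\qquad\text{where } L=m+k+2-h .
\]
\end{lemma}

\begin{proof}
Let $\Omega=[2k+2]$. Identify $U$ with a subset of $\Omega$, and choose
$Z\subseteq\Omega\setminus U$ with $|Z|=k+2-h$. Let $E_m,\dots,E_{L-1}$ be the
one-element subsets of $Z$. Define $x$ by its columns
\[
C_j=\Omega\setminus E_j,\qquad 0\le j<L .
\]
Since $1\le|E_j|\le k$, we have $q_j=1$ and $a_j=k+1-|E_j|\neq0$. In
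particular, $x$ is an N-position.

For $j\ge m$ we have $a_j=k$, so a $k$-set $K$ covers column $j$ if and only
if $K\subseteq C_j$. Therefore $\Delta(K)<2^m$ if and only if
$K\subseteq\Omega\setminus Z$. Such $k$-sets exist, because
$|\Omega\setminus Z|=k+h$, so we may minimize over them alone. Their
complements $H=(\Omega\setminus Z)\setminus K$ run over all $h$-subsets of
$\Omega\setminus Z$.

Such a set $K$ covers a column $j<m$ if and only if
$k-|K\cap E_j|\ge k+1-|E_j|$. This means that $E_j\not\subseteq K$, that is,
$H\cap E_j\ne\emptyset$. Hence $\Delta(K)=\miss(H\cap U)$. Enlarging a set
cannot increase $\miss$, so $\min_K\Delta(K)=\mu$. By \eqref{e-cover} and
Theorem \ref{t-formula}, $\R(x)=1+2(2^L-1+\mu)$.
\end{proof}

For a Boolean formula $\psi(v_1,\dots,v_r)$, $r\ge1$, let $\lex(\psi)$ be the
largest integer whose binary digits $v_1\dots v_r$ satisfy $\psi$, and let
$\lex(\psi)=0$ if $\psi$ is unsatisfiable. Krentel \cite{Kre88} proved that
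$\lex$ is $\FPNP$-complete under \emph{metric reductions}, that is, polynomial
time reductions that make a single call to the target function. He also proved
that deciding whether $\lex(\psi)$ is odd is $\PNP$-complete.

Call an integer function $\kappa(n)$, defined for $n\ge n_0$,
\emph{admissible} if it is computable in time polynomial in $n$ and satisfies
$\kappa(n)\ge1$ and $n\ge2\kappa(n)+2$.

\begin{theorem}\label{t-hard}
\begin{itemize}
\item[{\rm(i)}] For \textup{N}-positions $x$ of the games $\mim{2k+2,k}$,
$k\ge1$, computing $\R(x)$ is $\FPNP$-complete under metric reductions,
deciding whether $\R(x)\equiv3\pmod4$ is $\PNP$-complete, and deciding whether
$\R(x)\le B$ for a given $B$ is \textup{NP}-complete.
\item[{\rm(ii)}] The same holds for the games $\mim{n,\kappa(n)}$, if $\kappa$
is admissible and $\kappa(n)\ge n^{\delta}$ for a constant $\delta>0$.
\item[{\rm(iii)}] If $\kappa$ is admissible, nondecreasing, and unbounded,
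then $\R$ cannot be computed in polynomial time for the games
$\mim{n,\kappa(n)}$, unless $\mathrm{FPT}=\mathrm{W}[2]$.
\end{itemize}
\end{theorem}

\begin{proof}
We prove (i) and (ii) together. By Theorem \ref{t-formula}, a $k$-set
certifies the inequality $\R(x)\le B$. Binary search on $B\le S(x)$ then
computes $\R(x)$ with an NP oracle. So the three problems belong to the stated
classes.

For hardness we apply Lemma \ref{l-gadget}. In case (i) we take $k=|U|$ and
$n=2k+2$. In case (ii) we take $n=\max\{n_0,|U|^{\lceil1/\delta\rceil}\}$ and
$k=\kappa(n)\ge|U|$. The inequality $\R(x)\le2^{L+1}-1$ is equivalent to
$\mu=0$, which proves NP-hardness.

Now let $\psi(v_1,\dots,v_r)$ be a formula. We may assume that it is
satisfiable, since replacing it by
$\psi\vee(\bar v_1\wedge\dots\wedge\bar v_r)$ does not change $\lex(\psi)$.
Using auxiliary variables, construct in polynomial time a CNF in
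$v_1,\dots,v_h$, $h\ge r$, whose satisfying assignments project exactly onto
those of $\psi$. Let $U$ be the set of the $2h$ literals. Put
$E_j=\{v_{r-j}\}$ for $0\le j<r$, and let $E_r,\dots,E_{m-1}$ be the clauses
and the pairs $\{v_i,\bar v_i\}$, $i\in[h]$.

A set $H$ of at most $h$ literals has $\miss(H)<2^r$ if and only if it meets
all pairs and all clauses. This happens if and only if $H$ is the set of true
literals of a satisfying assignment. In this case $2^r-1-\miss(H)$ is the
number with digits $v_1\dots v_r$. Thus $\mu=2^r-1-\lex(\psi)$ and
\[
\R(x)=2^{L+1}+2^{r+1}-3-2\lex(\psi).
\]
So $\R(x)$ determines $\lex(\psi)$, and $\R(x)\equiv3\pmod4$ if and only if
$\lex(\psi)$ is odd. Krentel's theorems complete the proof of (i) and (ii).

For (iii), take an instance of Hitting Set. Let $n$ be the least integer with
$n\ge\max\{n_0,(m+2)|U|\}$ and $\kappa(n)\ge h$, and put $k=\kappa(n)$. Since
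$\kappa$ is nondecreasing and unbounded, $n\le(m+2)|U|+f(h)$ for a computable
function $f$. It therefore suffices to build, in time polynomial in $n$, a
position of $\mim{n,k}$ whose remoteness tells whether $\mu=0$. A polynomial
algorithm for $\R$ would then put Hitting Set in FPT.

If $k\ge|U|$, use Lemma \ref{l-gadget}. If $k<|U|$, then $n\ge|U|+(m+1)k$, and
there is room to pad each column separately, as is done in \cite{BGMV24}.
Identify $U$ with a subset of $[n]$. In $[n]\setminus U$, choose disjoint sets
$F,D_0,\dots,D_{m-1}$ with $|F|=k-h$, $|D_j|\le k$, and
$|E_j|+|D_j|\equiv1\pmod{k+1}$. The columns $C_j=E_j\cup D_j$ for $j<m$ and
$C_m=F$ define an N-position $x$.

A $k$-set covers all columns if and only if it consists of $F$ and of $h$
further piles that together meet every $E_j\cup D_j$. Such piles exist if and
only if $\mu=0$. Indeed, a pile of $D_j$ can be replaced by any element of
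$E_j$, and conversely a hitting set can be enlarged within $U$ to size $h$. By
\eqref{e-cover} and Theorem \ref{t-formula}, we have $\mu=0$ if and only if
$\R(x)=1+2\sum_j2^jq_j$.
\end{proof}

\begin{remark}
Unboundedness is needed in (iii), since for bounded $k$ all $k$-sets can be
tried in polynomial time. Empty piles play no role in Theorem \ref{t-hard}:
adding $2^L$ stones to every pile increases each $\Phi(K)$ by the same number
$2^L\lceil(n-k)/(k+1)\rceil$.
\end{remark}

Although optimal moves are hard to find, nearly optimal ones are not. We use a
result of Rohwedder and W\k{e}grzycki \cite[Theorem 6]{RW24}. It solves an
integer program with $\nu$ variables, $\rho$ equations with coefficients in
$\{0,\pm1\}$, and bounds $0\le z_i\le u_i\le n$ in
$\nu^{\rho+1}\,O(\rho)^{\rho}\log(n+1)$ steps.

\begin{theorem}\label{t-approx}
Given $n$, $k$, an \textup{N}-position $x$ of $\mim{n,k}$, and a rational
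$\varepsilon\in(0,1)$, one can find a move to a \textup{P}-position $y$ with
\[
\R(x)\le1+\R(y)\le(1+\varepsilon)\R(x)
\]
in time $2^{O(\log^2(2/\varepsilon))}$ times a polynomial in the input size.
\end{theorem}

\begin{proof}
Scan the columns from $L-1$ down to $0$. \emph{Accept} a column if some
$k$-set covers it together with all columns accepted earlier. Since $2^j$
exceeds the sum of all smaller powers of two, a minimizer of $\Delta$ covers
exactly the accepted columns.

Let $d$ be the highest column with $q_d\ge1$, or $d=-1$ if there is none. For
$j>d$ we have $a_j=|C_j|$, so covering column $j$ means containing $C_j$. For
these columns, the scan only has to compare the size of a union with $k$. Let
$F$ be the union of the accepted columns above $d$.

Continue the scan for $\ell=\lceil\log_2(2/\varepsilon)\rceil$ more columns,
or until the columns run out. Group the piles outside $F$ by their digits in
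these columns. Each test is then an integer program with one bounded variable
for each group, the number of its piles that enter $K\supseteq F$. The
constraints are $|K|=k$ and at most $\ell$ inequalities $|C_j\cap K|\ge a_j$.
With slack variables, there are at most $2^\ell+\ell$ variables and $\ell+1$
equations. By the result quoted above, the program is solved in time
$2^{O(\ell^2)}$ times a polynomial.

We obtain a $k$-set $K$ covering all columns accepted so far. If all columns
have been scanned, then $K$ minimizes $\Phi$. Otherwise, by \eqref{e-cover},
\[
\Phi(K)-\min\Phi\le\sum_{j\le d-\ell}2^j<\varepsilon2^d\le\varepsilon\min\Phi .
\]
In either case, Lemma \ref{l-repair} gives a move to a P-position $y$ with
$1+\R(y)\le1+2\Phi(K)\le(1+\varepsilon)\R(x)$. The other inequality holds by
the definition of $\R$.
\end{proof}

\begin{remark}
With $\ell=L$ the same algorithm computes $\R(x)$ exactly, in time
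$2^{O(L^2)}$ times a polynomial. This is quasi-polynomial if the piles are
given in unary. We leave open whether polynomial time is possible for unary
piles.
\end{remark}

\section{Generalized Wythoff Game}\label{s3}
Let $a$ and $b$ be positive integers. A position of WYT$(a,b)$ is a pair
$(x,y)\in\ZZ_+^2$. A move takes $\epsilon\ge0$ stones from the first pile and
$\delta\ge0$ from the second, where $\epsilon+\delta>0$ and
\begin{equation}\label{e-move}
\epsilon<b\quad\text{or}\quad\delta<b\quad\text{or}\quad|\epsilon-\delta|<a .
\end{equation}
Wythoff \cite{Wyt07} solved the case $a=b=1$, and Fraenkel \cite{Fra82} the
case $b=1$. The general game is due to Gurvich \cite{Gur12}.

Let $\mex_b(\emptyset)=0$. For a finite set $S\subset\ZZ_+$ containing $0$,
let $\mex_b(S)=s+b$, where $s$ is the least element of $S$ such that
$S\cap(s,s+b]=\emptyset$.

\begin{theorem}[Gurvich \cite{Gur12}; Boros et al.\ \cite{BGMV24}]
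\label{t-known2}
The \textup{P}-positions of \textup{WYT}$(a,b)$ are $(x_m,y_m)$ and
$(y_m,x_m)$, $m\ge0$, where \cite{Gur12}
\[
x_m=\mex_b\{x_i,y_i\mid0\le i<m\},\qquad y_m=x_m+am .
\]
Both positions with index $m$ have remoteness $2m$ \cite{BGMV24}.
\end{theorem}

Boros, Gurvich, and Oudalov \cite{BGO13} gave an algorithm for $x_m$ that is
polynomial for fixed $a$ and $b$, and the algorithm for $\R$ in \cite{BGMV24}
calls it. More recently, S\'anchez Gal\'an and Xu \cite{SX26} expressed $\R$
by a formula in the sequences $x_m$ and $y_m$. For $b>1$ they too evaluate it
by means of \cite{BGO13}, with $a$ and $b$ fixed. Our main task is therefore
to compute $x_m$ when $a$ and $b$ are large.

We start from the rule by which the differences $x_{m+1}-x_m$ generate one
another. This rule is the basis of \cite{BGO13}; we state it as a substitution
and include a proof. Consider words over the alphabet $\{b,b+1,\dots,2b\}$.
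Let $|w|$ be the length of a word $w$, and let its \emph{weight} $\|w\|$ be
the sum of its letters. For a letter $d$ there are unique integers $q\ge0$ and
$d'$ with
\[
d+a=qb+d',\qquad b<d'\le2b .
\]
Let $\sigma(d)$ be the word consisting of $q$ letters $b$ followed by $d'$,
and extend $\sigma$ to words by concatenation. Then
\begin{equation}\label{e-weight}
\|\sigma(w)\|=\|w\|+a|w| .
\end{equation}
Put $w_n=\sigma^n(b)$, and let $d_0,d_1,\dots$ be the letters of the infinite
word $D=w_0w_1w_2\cdots$. Note that $D=b\,\sigma(d_0)\sigma(d_1)\cdots$.

\begin{lemma}\label{l-word}
For all $m\ge0$ we have $x_m=d_0+\dots+d_{m-1}$.
\end{lemma}

\begin{proof}
Put $\xi_m=d_0+\dots+d_{m-1}$ and $\eta_m=\xi_m+am$. By \eqref{e-weight}, the
part of $D$ before the block $\sigma(d_j)$ has weight $\eta_j+b$. Suppose this
block consists of $q$ letters $b$ and a letter $d'$. Then the prefixes of $D$
that end just before one of its letters have weights $\eta_j+ib$,
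$1\le i\le q+1$. As $j$ varies, these are all the numbers $\xi_m$ with
$m\ge1$. Since $\eta_{j+1}=\eta_j+qb+d'$, we also have
\[
\eta_j+(q+1)b<\eta_{j+1}\le\eta_j+(q+2)b .
\]

Let $Z$ be the set of all $\xi_i$ and $\eta_i$. We have shown that consecutive
elements of $Z$ differ by at most $b$. We have also shown that for $m\ge1$ the
number $\xi_m$ differs from every $\eta_j$ and has predecessor $\xi_m-b$ in
$Z$. The set $\{\xi_i,\eta_i\mid i<m\}\subseteq Z$ contains all elements of
$Z$ below $\xi_m$, but not $\xi_m$. Hence its $\mex_b$ is $\xi_m$. So the
pairs $(\xi_m,\eta_m)$ satisfy the recursion of Theorem \ref{t-known2}.
\end{proof}

Iterating $\sigma$ is too slow for our purpose. Its alphabet has $b+1$
letters, and $w_n$ is a single letter for all $n\le b/a$. The next lemma
decomposes $w_n$ in a way that skips the idle iterations. Let
\[
t_i=\lfloor ib/a\rfloor+1\quad(i\ge1),\qquad
Q_n=|\{i\ge1\mid t_i\le n\}|=|\{i\ge1\mid ib<na\}| .
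\]

\begin{lemma}\label{l-split}
For every $n\ge0$ there is a letter $e_n$ such that
\[
w_n=w_{n-t_1}w_{n-t_2}\cdots w_{n-t_{Q_n}}\,e_n .
\]
Moreover, $|w_n|\ge2^{\lfloor n/(2t_1)\rfloor}$.
\end{lemma}

\begin{proof}
Let $e_0=b$. For $j\ge1$, let $\sigma(e_{j-1})$ consist of $h_j$ letters $b$
followed by $e_j$. Expanding $\sigma^n(e_0)$ step by step gives
$w_n=(w_{n-1})^{h_1}(w_{n-2})^{h_2}\cdots(w_0)^{h_n}e_n$. Summing the equations
$e_{j-1}+a=h_jb+e_j$, we obtain
\[
b+ja=(h_1+\dots+h_j)b+e_j .
\]
As $b<e_j\le2b$ for $j\ge1$, this says that $h_1+\dots+h_j=Q_j$. So $h_j$ is
the number of indices $i$ with $t_i=j$, which is the first claim.

The lengths $|w_n|$ are nondecreasing, and $t_2\le2t_1$. Thus for $n\ge2t_1$
we have $|w_n|\ge|w_{n-t_1}|+|w_{n-t_2}|\ge2|w_{n-2t_1}|$, and the second
claim follows.
\end{proof}

This recursion has depth $O(\log m)$ for the words needed to reach $x_m$.
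However, the number of distinct indices that occur in it may be large, so we
do not tabulate it. Instead, we shall count the representations of an integer
as a sum of a given number of the $t_i$.

For integers $u\ge0$, $v\ge1$, and $0\le c<v$, consider the formal power
series
\[
G_{u,v,c}(X,Y)=\sum_{i\ge0}X^iY^{\lfloor(ui+c)/v\rfloor},\qquad
V_{u,v,c}(X,Y)=\sum_{j\ge0}X^{\lceil(v(j+1)-c)/u\rceil}Y^j ,
\]
the second one only for $u\ge1$. Square brackets will denote the extraction of
a coefficient; coefficients of negative powers are zero.

The inequality $\lceil(v(j+1)-c)/u\rceil\le i$ is equivalent to
$j<\lfloor(ui+c)/v\rfloor$. Hence the coefficient of $X^i$ in
$(1-Y)V_{u,v,c}/(1-X)$ is $1-Y^{\lfloor(ui+c)/v\rfloor}$. In other words,
\begin{equation}\label{e-carlitz}
(1-X)\,G_{u,v,c}+(1-Y)\,V_{u,v,c}=1 .
\end{equation}
Also, if we write $v-c+u-1=eu+c^*$ with $0\le c^*<u$, then
\begin{equation}\label{e-swap}
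V_{u,v,c}(X,Y)=X^e\,G_{v,u,c^*}(Y,X).
\end{equation}

Identity \eqref{e-carlitz} is a shifted form of the reciprocity law of Carlitz
\cite{Car75}; see also \cite{BHM08,BK13}. Short representations of a single
sum of this kind can be computed by Barvinok's algorithm \cite{BHM08} or by a
Euclidean recursion \cite{BH09}. We need coefficients of products in which the
number of factors is not fixed. The point of the next proof is that the range
of coefficients required grows only additively at each step of the Euclidean
algorithm.

\begin{lemma}\label{l-euclid}
Let $G=G_{u,v,c}$ and $H=G_{u,v,c'}$. Given $u,v,c,c'$ and integers
$\alpha_0\ge0$, $s\ge1$, one can list the nonzero terms of all polynomials
\[
[X^{\alpha_0}]\,G^pH^q\in\ZZ[Y],\qquad p,q\ge0,\quad p+q\le s,
\]
in time polynomial in $s$ and $\log(u+v+\alpha_0+1)$.
\end{lemma}

\begin{proof}
Put $\lambda=u/v$. Every monomial $X^iY^j$ of $G$ or $H$ has
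$|j-\lambda i|<1$. So every monomial $X^\alpha Y^\beta$ of $G^pH^q$ has
\begin{equation}\label{e-strip}
|\beta-\lambda\alpha|\le s ,
\end{equation}
and $[X^\alpha]G^pH^q$ has at most $2s+1$ terms. For a finite interval
$J\subset\ZZ_+$, the \emph{table of $(u,v,c,c')$ on $J$} is the list of these
polynomials for all $\alpha\in J$ and $p+q\le s$. We compute tables
recursively, starting from $J=\{\alpha_0\}$. The entries with $p=q=0$ are
trivial, so let $p+q\ge1$.

\emph{Case $u=0$.} Here $G=H=1/(1-X)$, and the entry is
$\binom{\alpha+p+q-1}{p+q-1}$.

\emph{Case $u\ge v$.} Compute the table of $(u\bmod v,v,c,c')$ on $J$, and
multiply each entry with index $\alpha$ by $Y^{\alpha\lfloor u/v\rfloor}$.

\emph{Case $0<u<v$.} Let $V=V_{u,v,c}$ and $W=V_{u,v,c'}$. By
\eqref{e-carlitz},
\begin{equation}\label{e-expand}
G^pH^q=\frac1{(1-X)^{p+q}}\sum_{i=0}^p\sum_{j=0}^q
\binom pi\binom qj(Y-1)^{i+j}\,V^iW^j .
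\end{equation}
Compute the table of $(v,u,c^*,(c')^*)$ on the interval
\[
J'=\ZZ_+\cap[\lambda\min J-2s,\ \lambda\max J+s].
\]
By \eqref{e-swap}, after exchanging the variables and multiplying by powers of
$X$, this table gives all polynomials $[Y^{\beta'}]V^iW^j\in\ZZ[X]$ with
$\beta'\in J'$ and $i+j\le s$.

Now take $\alpha\in J$ and $\beta\ge0$ satisfying \eqref{e-strip}. The
coefficient of $Y^\beta$ in the double sum of \eqref{e-expand} involves only
the indices $\beta'\ge0$ with $\beta-s\le\beta'\le\beta$, and these lie in
$J'$. So this coefficient is a known polynomial in $X$ with $s^{O(1)}$ terms.
Its term $X^\gamma$ contributes to $[X^\alpha Y^\beta]G^pH^q$ with the factor
$\binom{\alpha-\gamma+p+q-1}{p+q-1}$ if $\gamma\le\alpha$, and does not
contribute otherwise. This determines the table on $J$.

It remains to bound the time. Each step makes one recursive call, and the
pairs $(u,v)$ follow the Euclidean algorithm. So there are
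$\tau=O(\log(u+v+1))$ steps. The interval changes only in the last case, where
$\lambda<1$. Then its length grows by at most $3s$, and its maximum by at most
$s$. Thus every interval has at most $3s\tau+1$ points, all of them at most
$M=\alpha_0+s\tau$. A coefficient in a table counts tuples of a fixed length
at most $s$ with entries in $\{0,\dots,M\}$, so it is at most $(M+1)^s$. The
exponents in the tables are at most $(u+v)M+s$, for the initial $u$ and $v$.
The binomial coefficients have lower index at most $s$ and upper index at most
$M+s$. Hence we perform polynomially many operations on numbers of polynomial
length.
\end{proof}

Let us return to the game. For $I\ge1$ and $r\in\{1,2,3\}$, define
\[
T_I(z)=\sum_{i\ge I}z^{t_i},\qquad T=T_1,\qquad
F_r(z)=\frac1{(1-z)^r\,(1-T(z))}.
\]

\begin{lemma}\label{l-coeff}
The coefficients $[z^n]F_r$ and $[z^n]T_IF_r$, $n\ge0$, can be computed in
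time polynomial in $\lceil n/t_1\rceil$ and $\log(a+b+n+I)$.
\end{lemma}

\begin{proof}
Since $z^{t_1}$ divides $T$, only the terms with $p\le n/t_1$ matter in
$1/(1-T)=\sum_pT^p$. So it suffices to compute
\begin{equation}\label{e-target}
[z^n]\,\frac{T^p\,T_I^q}{(1-z)^r},\qquad 0\le p\le n/t_1,\quad q\in\{0,1\}.
\end{equation}

If $a>b$, then $t_1=1$, and we may spend time polynomial in $n$. The
coefficient $[z^t]T_I$ is the number of integers $i\ge I$ with
$(t-1)a\le ib<ta$. It is at most $a$ and is found by division. We obtain
\eqref{e-target} by multiplying the series modulo $z^{n+1}$.

Now let $a\le b$. Put $c=b\bmod a$ and $c'=Ib\bmod a$, and let $G=G_{b,a,c}$,
$H=G_{b,a,c'}$, $V=V_{b,a,c}$. In these series each power of $Y$ occurs in
finitely many monomials, so we may substitute $X=1$. Since
$t_{I+i}=t_I+\lfloor(bi+c')/a\rfloor$, and similarly for $I=1$ with $c$, we get
\[
T(z)=z^{t_1}G(1,z),\qquad T_I(z)=z^{t_I}H(1,z),\qquad\frac1{1-z}=V(1,z).
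\]
Put $N=n-pt_1-qt_I$. If $N<0$, then \eqref{e-target} is zero. Otherwise it
equals
\[
\sum_{\alpha\ge0}[X^\alpha Y^N]\,G^pH^qV^r .
\]
As $a\le b$, every monomial $X^iY^j$ of $G$, $H$, or $V$ has $|i-ja/b|<2$. So
only the indices $\alpha$ with $|\alpha-Na/b|\le2s$ contribute, where
$s=p+q+r$. For each of them, \eqref{e-carlitz} gives
\[
[X^\alpha]\,G^pH^qV^r=\frac{[X^\alpha]\,G^pH^q\bigl(1-(1-X)G\bigr)^r}{(1-Y)^r}.
\]
The numerator is an explicit integer combination of the polynomials
$[X^{\alpha-i}]G^{p+j}H^q$ with $0\le i\le j\le r$, whose terms are listed by
Lemma \ref{l-euclid}. A term $Y^\beta$ of the numerator contributes to the
coefficient of $Y^N$ with the factor $\binom{N-\beta+r-1}{r-1}$ if
$\beta\le N$, and does not contribute otherwise.
\end{proof}

\begin{theorem}\label{t-xm}
Given $a$, $b$, and $m$, the \textup{P}-position $(x_m,y_m)$ of
\textup{WYT}$(a,b)$ can be computed in time polynomial in $\log(a+b+m)$.
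\end{theorem}

\begin{proof}
Lemma \ref{l-split} gives $|w_n|=1+\sum_{i\le Q_n}|w_{n-t_i}|$, and
\eqref{e-weight} gives $\|w_n\|=b+a\sum_{j<n}|w_j|$. Therefore
\[
|w_n|=[z^n]F_1,\qquad\|w_n\|=b+a[z^{n-1}]F_2 .
\]
Consider the prefixes $D_n=w_0\cdots w_{n-1}$ of $D$ and the prefixes
$w_{n,I}=w_{n-t_1}\cdots w_{n-t_I}$, $0\le I\le Q_n$, of $w_n$. Summing the
formulas above, we obtain
\begin{align*}
|D_n|&=[z^{n-1}]F_2, &\|D_n\|&=bn+a[z^{n-2}]F_3,\\
|w_{n,I}|&=[z^n](T-T_{I+1})F_1, &\|w_{n,I}\|&=bI+a[z^{n-1}](T-T_{I+1})F_2 .
\end{align*}
Let $n^*=2t_1\lceil\log_2(m+1)\rceil$. For $n\le n^*$ we have
$n/t_1\le2\lceil\log_2(m+1)\rceil$ and $Q_n\le an^*$. So by
Lemma \ref{l-coeff}, each of the four quantities can then be computed in time
polynomial in $\log(a+b+m)$.

By Lemma \ref{l-word}, $x_m$ is the weight of the prefix of $D$ of length $m$.
We decompose this prefix greedily, in the manner of Dumont and Thomas
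\cite{DT89}. By Lemma \ref{l-split} we have $|w_{n^*}|>m$, so the largest $n$
with $|D_n|\le m$ is at most $n^*$. Find it by binary search and remove $D_n$.
What remains is a proper prefix of $w_n$, of known length.

Suppose that a nonempty proper prefix of some $w_n$ remains, of length $m'$.
By Lemma \ref{l-split} it is a prefix of $w_{n,Q_n}$, where
$Q_n=\lceil na/b\rceil-1$. Find by binary search the largest $I\le Q_n$ with
$|w_{n,I}|\le m'$, and remove $w_{n,I}$. Either nothing remains, or $I<Q_n$
and a nonempty proper prefix of $w_{n-t_{I+1}}$ remains. In the latter case,
repeat.

Each repetition lowers $n$ by at least $t_1$, so there are at most
$2\lceil\log_2(m+1)\rceil$ of them. The weights of the removed words add up to
$x_m$, and $y_m=x_m+am$.
\end{proof}

The last step follows \cite{BGMV24}, where it was shown that only a bounded
number of P-positions can be reached in one move.

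\begin{theorem}\label{t-wyt}
Given $a$, $b$, and a position $(x,y)$ of \textup{WYT}$(a,b)$, one can compute
$\R(x,y)$, and an optimal move if $(x,y)$ is an \textup{N}-position, in time
polynomial in $\log(a+b+x+y)$.
\end{theorem}

\begin{proof}
Suppose that $(x_m,y_m)$ equals $(x,y)$ or can be reached from it in one move.
Then $\epsilon=x-x_m$ and $\delta=y-y_m$ are nonnegative and satisfy
\eqref{e-move}. By Lemma \ref{l-word}, consecutive terms of both sequences
$x_m$ and $y_m$ differ by at least $b$. Hence $m$ is one of the four numbers
\[
\max\{i\mid x_i\le x\},\qquad\max\{i\mid y_i\le y\},\qquad
\lfloor(y-x)/a\rfloor,\qquad\lceil(y-x)/a\rceil .
\]
The first two are at most $\max\{x,y\}$, and we find them by binary search
using Theorem \ref{t-xm}. Negative candidates are discarded. Exchanging $x$
and $y$ gives the candidates of the form $(y_m,x_m)$.

Compute these at most eight P-positions by Theorem \ref{t-xm}. If $(x,y)$ is
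one of them, with index $m$, then $\R(x,y)=2m$ by Theorem \ref{t-known2}.
Otherwise $(x,y)$ is an N-position. Then $\R(x,y)=2m+1$, where $m$ is the
least index of a candidate that can be reached by a legal move, and that move
is optimal.
\end{proof}

\end{document}
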